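# Adaptive Estimation of Monotone Functions with Few Bits and Few Rounds

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For a decreasing function $f$ observed in white noise, Kang (1998) estimated $f(0)$ at the minimax rate without knowing the Lipschitz order $\alpha\le 1$. We determine how much communication this requires when $|f|\le1$ and a sample of size $n$ is divided among $m$ sites, where $(\log_2 n)^4\le m\le n$. With $b$ bits per site and $r$ rounds, adaptation divides the sample size by $\max\{1,\ell_r/b\}$, where $\ell_r$ is the $r$ times iterated logarithm of $m$. One estimator attains the resulting rate for all orders $\alpha\le1$ and all Lipschitz constants $M\ge1$. For fixed $M$, a matching lower bound holds for every protocol and all orders outside a set of arbitrarily small measure. In particular, with a fixed number of bits per site, adaptation is free if and only if there are at least $\log^* m-O(1)$ rounds.

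Keywords: White noise model; Adaptive estimation; Decreasing function; Communication constraints; Iterated logarithm; Lower bound

## 1. INTRODUCTION

An order restriction can take the place of a known degree of smoothness. For the value of a function at a point, Lepskii (1991) and Brown and Low (1996) found that not knowing the order of a Lipschitz class costs a logarithmic factor in the mean square error. Kang (1998) showed that this factor disappears for decreasing functions and orders at most one, although by Kiefer (1982) monotonicity leaves the minimax rate of each single class unchanged. Low and Kang (2002) and Cator (2011) later obtained optimality at individual monotone functions, and Cai and Low (2005) placed the phenomenon in a general theory of linear functionals. All of these results assume that one statistician sees all the data.

Monotone curves are often measured at many sites, as when a dose response curve is studied in a number of clinics, and each site may be able to release only a short message. Banerjee, Durot and Sen (2019) showed that averaging the isotonic estimators of the sites spoils the maximum risk. Banerjee and Durot (2018) repaired this by pooling binned data before isotonizing.

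Kang's estimator raises a particular question in this setting. It finds its bandwidth through a chain of comparisons, one at each dyadic scale, between an average to the left of the point and an average to the right. The sites could report on all of the roughly $\log n$ scales at once, or they could visit the scales one after another in roughly $\log n$ rounds. If the class were known, one scale, one round and one bit per site would be enough. How close to this can an adaptive estimator come?

We answer this question for functions bounded by one and for $m$ sites with $(\log_2n)^4\le m\le n$. Suppose that the sites send $b$ bits each in $r$ rounds, and let $\ell_r$ be the $r$ times iterated logarithm of $m$. Then Kang's bound holds with $n$ replaced by $n\min\{1,b/\ell_r\}$. No protocol has a better rate, except on a set of Lipschitz orders of arbitrarily small measure. With one bit per site the sample size is therefore divided by $\log m$ in one round, by $\log\log m$ in two rounds, and so on. The loss becomes bounded only after $\log^*m-O(1)$ rounds, where $\log^*m$ is the number of logarithms needed to bring $m$ down to one.

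The iterated logarithm comes from the order restriction. Spreading a round over $K$ scales inflates the noise by a power of $K$. For a monotone function, the signal-to-noise ratio in Kang's comparison falls at least geometrically from one scale to the next, so such a round still leaves only about $\log K$ candidates. The main work is to show that no use of the bits does better, even if every site may speak in every round. For this we prove that the Fisher information in the first $s$ rounds is almost the same at two nearby functions that the first $s-1$ rounds cannot distinguish. We then apply this fact along a tree of decreasing functions.

The closest earlier work on adaptation with limited communication is that of Szabó and van Zanten (2020a, b) and Cai and Wei (2022a). They treat one round and global losses, without an order restriction, and Kal et al. (2025) give a procedure with two rounds. Interaction is also known to help with an unknown variance (Cai and Wei, 2022b) and with a sparse mean (Acharya et al., 2022). Liu (2021) uses a number of rounds growing like $\log^*$ in density estimation, with known smoothness and two parties who hold different coordinates. Iterated logarithms also govern the search for the most biased coins in $r$ rounds (Agarwal et al., 2017). We know of no earlier result of this kind for monotone functions. The plan of removing one round at a time comes from communication complexity (Miltersen et al., 1998). Other borrowed tools are credited where they are used.

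Section 2 describes the estimator and states the two bounds. Section 3 contains the proofs.

## 2. MAIN RESULT

Let $1\le m\le n$. Site $i$ observes

$$X_i(dt)=f(t)\,dt+\sqrt{m/n}\;W_i(dt),\qquad -1\le t\le 1,\quad i=1,\dots,m, \tag{2.1}$$

where the $W_i$ are independent Brownian motions. The average of the $X_i$ is the usual white noise observation with noise level $n^{-1/2}$.

For $0<\alpha\le1$ and $M\ge1$, let $\mathcal F_D(\alpha,M)$ be the set of nonincreasing functions $f:[-1,1]\to[-1,1]$ with $|f(x)-f(y)|\le M|x-y|^\alpha$ for all $x,y$. We bound $f$ because finitely many bits cannot locate an unbounded number. Write

$$R(\hat f,\alpha,M)=\sup_{f\in\mathcal F_D(\alpha,M)}E[\hat f-f(0)]^2 .$$

Using all the data, Kang (1998) obtained a single estimator with

$$R(\hat f,\alpha,M)\le CM^{\frac2{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}\quad\text{for all }\alpha\text{ and }M. \tag{2.2}$$

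For positive integers $b$ and $r$, a *$(b,r)$-protocol* is defined as follows. There are a shared random variable $T_0$ and private random variables $U_1,\dots,U_m$, independent of each other and of the data. In round $s=1,\dots,r$, site $i$ publishes a binary string $Z_{i,s}$ that is a function of $(X_i,U_i,T_{s-1})$. Its length, which may be zero, is determined by $T_{s-1}$. The record after round $s$ is $T_s=(T_{s-1},Z_{1,s},\dots,Z_{m,s})$. The strings have total length at most $bm$, and the estimator is a function of $T_r$.

Put $\ell_0=m$ and $\ell_{s+1}=\max\{1,\log_2\ell_s\}$, and let $\log^*m$ be the least $s$ with $\ell_s=1$. The effective sample size will be

$$N=n\min\{1,\,b/\ell_r\}. \tag{2.3}$$

We now construct the estimator, for large $n$ and $m\ge(\log_2n)^4$. We may assume $r\le\log^*m$, since further rounds do not change $N$. The numbers $\ell_{r-1},\ell_{r-2},\dots$ then exceed $1,2,4,16,\dots$, so that

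$$\sum_{1\le s<r}1/\ell_s<2. \tag{2.4}$$

A *scale* is an integer $j$ with $0\le j\le J=\lceil\log_2n\rceil+2$. As in Kang's construction, let $f_{Lj}$ and $f_{Rj}$ be the averages of $f$ over the blocks $[-2^{-j},-2^{-j-1}]$ and $[2^{-j-1},2^{-j}]$. Set $\sigma_j=(2^j/N)^{1/2}$.

The basic operation is a *selection step*. Its inputs are a nonempty set $\mathcal J$ of scales, estimates $\hat f_{Lj},\hat f_{Rj}$ for $j\in\mathcal J$, and a weight $A\ge1$. Its outputs are

$$\hat\phi=\min_{j\in\mathcal J}\left\{|\hat f_{Lj}-\hat f_{Rj}|+A\sigma_j\right\},\qquad \tilde f=\frac{\hat f_{L\hat\jmath}+\hat f_{R\hat\jmath}}2,\qquad \hat\nu=\max\{j\le J:\sigma_j\le\hat\phi\}, \tag{2.5}$$

where $\hat\jmath$ is the first scale attaining the minimum. Here $\tilde f$ estimates $f(0)$, and $\hat\nu$ indicates where to look next.

Before anything is sent, each site $i$ applies the selection step to its own block averages, using all scales and $A=m$. Call the resulting scale $\hat\nu^{(i)}$. In round 1, each site $i\le J$ sends the indicator of $\hat\nu^{(i)}\ge i$. Let $\hat\nu_0$ be the number of ones among these $J$ bits.

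From the other sites we form disjoint groups, with $\lfloor m/(8\ell_s)\rfloor$ sites for each round $s<r$ and $\lfloor m/2\rfloor$ sites for round $r$. This is possible by (2.4). Round $s$ serves to estimate $f_{Lj}$ and $f_{Rj}$ for the scales in

$$\mathcal J_s=\{j:\ 0\le j\le J,\ |j-\hat\nu_{s-1}|\le8\ell_s\}. \tag{2.6}$$

A *task* of round $s$ consists of a side, left or right, and a residue modulo $\lceil49\ell_s\rceil$. The tasks are dealt out cyclically to the group in advance. A site receives one task if $s<r$. If $s=r$, it receives $b$ distinct tasks, or all of them if there are fewer than $b$.

For each of its tasks, a site sends one bit, by the rule of Lemma 3.1 below, about the block on that side whose scale lies in $\mathcal J_s$ and has that residue. In round 1 the set $\mathcal J_1$ is not yet known, so site $i$ uses in its place the scales within $24\ell_1$ of $\hat\nu^{(i)}$. In either case at most one scale has the given residue, and if there is none the site sends 0.

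After round $s$, we decode the tasks that correspond to $\mathcal J_s$ and apply the selection step to $\mathcal J_s$. We use $A_s=\ell_s$ for $s<r$ and $A_r=1$, and call the outputs $\hat\phi_s,\tilde f_s,\hat\nu_s$. Let $\Pi_0$ be the projection onto $[-1,1]$. For $1\le s<r$, let $\Pi_s$ be the projection onto $[\tilde f_s-\ell_s\hat\phi_s,\ \tilde f_s+\ell_s\hat\phi_s]$. The estimator is

$$\hat f_n=\Pi_0\Pi_1\cdots\Pi_{r-1}\tilde f_r. \tag{2.7}$$

This is a $(b,r)$-protocol that uses neither $\alpha$ nor $M$. Each site speaks at most once and sends at most $b$ bits.

**Theorem 2.1.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $(\log_2n)^4\le m\le n$ and all $b,r\ge1$,*

$$R(\hat f_n,\alpha,M)\le CM^{\frac2{2\alpha+1}}N^{-\frac{2\alpha}{2\alpha+1}}\quad\text{for all }0<\alpha\le1\text{ and }M\ge1. \tag{2.8}$$

The next theorem shows that $N$ cannot be replaced by anything of larger order, even when $M$ is known. It is stated for $M=1$, and by inclusion it applies to every fixed $M\ge 1$.

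**Theorem 2.2.** *For every $\eta\in(0,1)$ there is a constant $c>0$, depending only on $\eta$, with the following property. For all $1\le m\le n$, all $b,r\ge1$ and the estimator $\hat f$ of any $(b,r)$-protocol,*

$$R(\hat f,\alpha,1)\ge cN^{-\frac{2\alpha}{2\alpha+1}} \tag{2.9}$$

*for all $\alpha\in(0,1]$ outside a set of Lebesgue measure at most $\eta$.*

The exceptional set depends on the protocol, as it must, since a protocol can be tuned to one given order. By Fatou's lemma, however, every sequence of protocols has $\limsup_n N^{2\alpha/(2\alpha+1)}R(\hat f,\alpha,1)>0$ for almost every fixed $\alpha$.

The constants in both theorems are free of $b$ and $r$, so these may vary with $n$.

**Corollary 2.1.** *Let $m$, $b$ and $r$ depend on $n$, with $(\log_2n)^4\le m\le n$. There are $(b,r)$-protocols satisfying (2.2) for all large $n$, with one constant $C$, if and only if $\ell_r/b$ is bounded. For $r=1$ this means that $b$ is at least of order $\log m$. For fixed $b$ it means that $r\ge\log^*m-O(1)$.*

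We do not claim the upper bound for $m<(\log_2n)^4$. Some restriction of this sort is needed for fixed $b$, since merely writing down $f(0)$ to the required accuracy takes of order $\log n$ bits.

## 3. PROOF OF THE MAIN RESULT

We need five lemmas, two for the upper bound and three for the lower bound. Put $\kappa=n/m$. Within the proofs, $C$ and $c$ denote positive absolute constants. We write $\|u\|$ for the $L_2$ norm of a function and $\|\xi\|_{12}=(E|\xi|^{12})^{1/12}$ for a random variable.

The first lemma is of a known type; compare the localization and refinement bits of Cai and Wei (2022a). Its proof reads a phase at successively doubled frequencies, as in Kitaev (1995).

**Lemma 3.1.** *Let $n$ be large and $(\log_2n)^3\le k\le n$. Suppose that $k$ sites hold independent $N(\mu,1)$ variables $Y_i$, where $|\mu|\le\sqrt n$. From one randomized bit per site, all sent at the same time, one can form $\hat\mu$ with $\|\hat\mu-\mu\|_{12}\le Ck^{-1/2}$.*

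**Proof:** Let $q=\lceil\frac12\log_2n\rceil$. Assign two sets of $\lfloor k/4\rfloor$ sites to the level $p=0$, and two sets of $\lfloor k/(4q)\rfloor$ sites to each level $p=1,\dots,q$. At level $p$, a site in the first set sends a random sign with conditional mean $\cos(2^{-p}Y_i)$. A site in the second set does the same with $\sin(2^{-p}Y_i)$.

The two averages form a point $\hat z_p$ in the plane. Its mean $z_p$ has polar angle $2^{-p}\mu$ and length $\exp(-4^{-p}/2)>0.6$. By Hoeffding's inequality, $|\hat z_p-z_p|\le0.3$ for all $p$, except on an event of probability at most $4(q+1)\exp\{-c(\log_2n)^2\}$. Off that event, the angle between $\hat z_p$ and $z_p$ is at most $\min\{\pi/6,\,2|\hat z_p-z_p|\}$.

Start from $\hat\mu_{q+1}=0$. For $p=q,\dots,0$, let $\hat\mu_p$ be the number nearest to $\hat\mu_{p+1}$ such that $2^{-p}\hat\mu_p$ is a polar angle of $\hat z_p$. Suppose that $2^{-p}|\hat\mu_{p+1}-\mu|\le\pi/3$, which is true for $p=q$. The polar angle of $\hat z_p$ that lies within $\pi/6$ of $2^{-p}\mu$ then lies within $\pi/2$ of $2^{-p}\hat\mu_{p+1}$, so it is the one chosen. Hence $2^{-p}|\hat\mu_p-\mu|\le\pi/6$, and the induction continues.

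At the end $|\hat\mu_0-\mu|\le2|\hat z_0-z_0|$, and the right side has twelfth moment at most $Ck^{-6}$. Let $\hat\mu$ be $\hat\mu_0$ truncated at $\pm\sqrt n$, taking $\hat\mu=0$ if some $\hat z_p=0$. The exceptional event adds at most $Cn^{-6}\le Ck^{-6}$ to the twelfth moment. □

For a block $I$ of scale $j$, we apply the lemma to $Y_i=(\kappa/|I|)^{1/2}X_i(I)$. With $k$ sites this gives

$$\|\hat f_{Lj}-f_{Lj}\|_{12}\le C\left(\frac{2^jm}{nk}\right)^{1/2}, \tag{3.1}$$

and likewise on the right. Since $|f_{Lj}-f(0)|\le M2^{-j\alpha}$, taking $k=m$ and one suitable block gives the rate in (2.2) when the class is known.

For a nonincreasing $f$ with $|f|\le1$, put $\tau_j=f_{Lj}-f_{Rj}$. Then $f_{Rj}\le f(0)\le f_{Lj}$, the sequence $\tau_j$ is nonincreasing, and $\tau_J\le2\le\sigma_J$. Let $j^*$ be the first scale with $\tau_j\le\sigma_j$, and write $\sigma_*=\sigma_{j^*}$. For a selection step define

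$$\zeta_j=\frac{|\hat f_{Lj}-f_{Lj}|+|\hat f_{Rj}-f_{Rj}|}{A\sigma_j},\qquad \Xi=2+\sum_{j\in\mathcal J}2^{-|j-j^*|/2}\zeta_j .$$

**Lemma 3.2.** *If $j^*\in\mathcal J$, then*

$$\hat\phi\le A\sigma_*\Xi,\qquad|\tilde f-f(0)|\le2A\sigma_*\Xi^3. \tag{3.2}$$

*If in addition $\zeta_j\le A$ for all $j\in\mathcal J$, then*

$$|\tilde f-f(0)|\le A\hat\phi,\qquad|\hat\nu-j^*|\le8\max\{1,\log_2A\}. \tag{3.3}$$

**Proof:** Taking $j=j^*$ in (2.5) gives $\hat\phi\le A\sigma_*(2+\zeta_{j^*})\le A\sigma_*\Xi$. In particular $\sigma_{\hat\jmath}\le\sigma_*\Xi$.

If $\hat\jmath\le j^*$, then $\sigma_{\hat\jmath}\zeta_{\hat\jmath}\le\sigma_*\Xi$ by the definition of $\Xi$. If $\hat\jmath>j^*$, then $\zeta_{\hat\jmath}\le(\sigma_{\hat\jmath}/\sigma_*)\Xi\le\Xi^2$. In both cases $\sigma_{\hat\jmath}\zeta_{\hat\jmath}\le\sigma_*\Xi^3$.

Put $\Delta=|\hat f_{L\hat\jmath}-\hat f_{R\hat\jmath}|+A\sigma_{\hat\jmath}\zeta_{\hat\jmath}$. Then

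$$\tau_{\hat\jmath}\le\Delta,\qquad|\tilde f-f(0)|\le\tfrac12(\tau_{\hat\jmath}+A\sigma_{\hat\jmath}\zeta_{\hat\jmath})\le\Delta .$$

Since $\Delta\le\hat\phi+A\sigma_*\Xi^3$, this proves (3.2).

Now let all $\zeta_j\le A$. Then $\Delta\le A\hat\phi$, which gives the first part of (3.3). Also $\sigma_{\hat\nu}\le\hat\phi\le3A^2\sigma_*$, so $\hat\nu-j^*\le4+4\log_2A$.

For the other direction, we first check that $\sigma_*\le2A\hat\phi$. This is clear if $\hat\jmath\ge j^*$. Otherwise monotonicity gives

$$\sigma_*/\sqrt2=\sigma_{j^*-1}<\tau_{j^*-1}\le\tau_{\hat\jmath}\le A\hat\phi .$$

So if $\hat\nu<j^*$, then $\sigma_{\hat\nu+1}>\hat\phi\ge\sigma_*/(2A)$, and $j^*-\hat\nu\le3+2\log_2A$. □

For the next three lemmas, fix an arbitrary $(b,r)$-protocol. Given $T_0$, the event that $T_s$ takes a specified value is a product set in the variables $(X_i,U_i)$. We call this the *product property*. It has three consequences, which hold even if the sites have different drifts. The conditional probability of a record given $T_0$ is a product over the sites. The sites remain independent given $T_s$. Finally, the conditional law of $(X_i,U_i)$ given $T_s$ does not depend on the drifts of the other sites.

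Let $d_s(f,g)$ be the total variation distance between the laws of $T_s$ under $f$ and under $g$. With $W_i(u)=\int u\,dW_i$, define

$$Q_{g,s}(u)=\kappa\sum_{i=1}^mE_g\left[\left(E_g[W_i(u)\mid T_s]\right)^2\right]. \tag{3.4}$$

This is the Fisher information of $T_s$ at $g$ in the direction $u$. Its square root is a seminorm in $u$, bounded by $\sqrt n\,\|u\|$.

The next proof starts from a bound on the trace of the information, of the kind used by Barnes, Han and Özgür (2020).

**Lemma 3.3.** *For each $g$ and $s$ there are numbers $B_0,B_1,\ldots\ge0$ with $\sum_jB_j\le24nb$ such that*

$$Q_{g,s}(u)\le2^{-j}\|u\|_\infty^2B_j \tag{3.5}$$

*whenever $u$ vanishes outside $[-2^{-j},2^{-j}]$.*

**Proof:** Let $G$ be a standard normal vector and $F$ an event of positive probability, and put $v=E[G\mid F]$. Jensen's inequality gives

$$e^{|v|^2}\le E[e^{\langle v,G\rangle}\mid F]\le e^{|v|^2/2}/P(F),$$

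so $|v|^2\le2\ln(1/P(F))$.

Given $T_0$, the record $T_s$ has at most $2^{bm}$ values, and hence entropy at most $bm\ln2$. Take $G=(W_i(u_k))_{i,k}$ for a finite orthonormal family $(u_k)$, and average the last inequality over the records. This gives $\sum_kQ_{g,s}(u_k)\le2nb$.

Let $S_k=\{t:2^{-k-1}<|t|\le2^{-k}\}$. Let $\beta_k$ be the supremum of $Q_{g,s}(u)$ over functions of unit norm supported on $S_k$. The sets $S_k$ are disjoint, so $\sum_k\beta_k\le2nb$. For $u$ as in the lemma, the triangle inequality gives

$$Q_{g,s}(u)^{1/2}\le\|u\|_\infty\sum_{k\ge j}2^{-k/2}\beta_k^{1/2}.$$

Thus (3.5) holds with $B_j=\big(\sum_{k\ge j}2^{-(k-j)/2}\beta_k^{1/2}\big)^2$. By Young's convolution inequality, $\sum_jB_j\le(1-2^{-1/2})^{-2}\sum_k\beta_k\le24nb$. □

Inequality (3.7) below is due to Jayram (2009) and was applied to distributed estimation by Braverman et al. (2016). We include its short proof.

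**Lemma 3.4.** *If $n\|u\|^2\le m$, then*

$$d_s(g+u,g)^2\le8Q_{g,s}(u)+8(n\|u\|^2)^2/m. \tag{3.6}$$

**Proof:** Let $P_S$ be the law of $T_s$ when the sites in $S$ have drift $g+u$ and the others have drift $g$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H$ dominates the total variation distance. We first show that

$$H^2(P_{\{1,\dots,m\}},P_\emptyset)\le4\sum_iH^2(P_{\{i\}},P_\emptyset). \tag{3.7}$$

Add silent sites until their number $m'$ is a power of two. For disjoint $S$ and $S'$, the product property gives $P_SP_{S'}=P_{S\cup S'}P_\emptyset$ at each record, given $T_0$. Hence $H(P_S,P_{S'})=H(P_{S\cup S'},P_\emptyset)$.

Let $h(p)$ be the average of $H^2(P_S,P_\emptyset)$ over sets of size $p$. In a Hilbert space,

$$\sum_{1\le a<a'\le k}|x_a-x_{a'}|^2\le k\sum_{a=1}^k|x_a-x_0|^2 .$$

Apply this with $x_0=\sqrt{dP_\emptyset}$ and $x_a=\sqrt{dP_{S_a}}$, where $S_1,\dots,S_k$ is a random partition into $k=m'/p\ge2$ sets of size $p$. We get $h(2p)\le2h(p)/(1-1/k)$. Since $\prod_{q\ge1}(1-2^{-q})>1/4$, iteration gives $h(m')\le4m'h(1)$, which is (3.7).

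Now put $x=\kappa\|u\|^2\le1$ and $Y=\sqrt\kappa\,W_i(u)$. The density of $P_{\{i\}}$ with respect to $P_\emptyset$ is $E_g[e^{Y-x/2}\mid T_s]$. Moreover,

$$E_g(e^{Y-x/2}-1-Y)^2=e^x-1-x\le x^2 .$$

Bounding $H^2$ by the chi-square divergence, we obtain

$$H^2(P_{\{i\}},P_\emptyset)\le2E_g\left[(E_g[Y\mid T_s])^2\right]+2x^2 .$$

Sum over $i$ and use (3.7). □

The last lemma accounts for the role of the rounds. It compares the information in $s$ rounds at two functions, using only the distance between their records after $s-1$ rounds.

**Lemma 3.5.** *Let $s\ge1$ and $\theta=d_{s-1}(g,g')+\sqrt\kappa\,\|g-g'\|$. Then for every $u$,*

$$Q_{g',s}(u)\le Q_{g,s}(u)+8\theta^{1/4}n\|u\|^2. \tag{3.8}$$

**Proof:** We may assume $\|u\|=1$ and $\theta>0$. Fix a site $i$, and put $Y=(X_i,U_i,T_{s-1})$.

We first show that the laws of $Y$ under $g$ and $g'$ are within $\theta$ in total variation. Let $\tilde P$ be the law under which site $i$ has drift $g$ and all other sites have drift $g'$. Its distance from $P_{g'}$, on the whole sample, is at most $\theta_1=\frac12\sqrt\kappa\|g-g'\|$. By the product property, $Y$ has the same conditional law given $T_{s-1}$ under $\tilde P$ and $P_g$. The distance between these two laws of $Y$ is therefore the distance between the corresponding laws of $T_{s-1}$, which is at most $d_{s-1}(g,g')+\theta_1$. Adding the two bounds gives $\theta$.

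Let $\xi=\sqrt\kappa\int u\,(dX_i-g\,dt)$. Under $g$ this is $W_i(u)$, and under $g'$ it is $W_i(u)$ plus a constant. Let $v$ and $v'$ be the least mean square errors in predicting $\xi$ from $T_s$ under $g$ and $g'$. The $i$th terms of $Q_{g,s}(u)$ and $Q_{g',s}(u)$ are $\kappa(1-v)$ and $\kappa(1-v')$.

The sites are independent given $T_{s-1}$. Hence the best predictor $\hat\xi$ under $g'$ depends only on $(T_{s-1},Z_{i,s})$. Both $\xi$ and $\hat\xi$ are thus functions of $Y$. Let $[\,\cdot\,]$ denote truncation at $\pm\theta^{-1/4}$. Then

$$E_g([\xi]-[\hat\xi])^2\le E_{g'}([\xi]-[\hat\xi])^2+4\theta^{-1/2}\theta\le v'+4\theta^{1/2},$$

$$E_g(\xi-[\xi])^2\le\theta^{1/2}E_g\xi^4=3\theta^{1/2}.$$

Using $[\hat\xi]$ as a predictor under $g$ gives $\sqrt v\le\sqrt{v'}+4\theta^{1/4}$. As $v,v'\le1$, it follows that $v-v'\le8\theta^{1/4}$. Multiply by $\kappa$ and sum over $i$. □

**Proof of Theorem 2.1:** Fix $f\in\mathcal F_D(\alpha,M)$. We show that the risk is at most $C\sigma_*^2$, and then bound $\sigma_*$.

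Consider first the selection steps made by the individual sites. A site's own block average at scale $j$ has a normal error with standard deviation at most $\sqrt{2m}\,\sigma_j$. Let $\Omega$ be the event that $\zeta_j\le m$ for all scales and all sites. For large $n$,

$$P(\Omega^c)\le4m(J+1)e^{-m^2/2}\le1/n .$$

On $\Omega$, Lemma 3.2 gives $|\hat\nu^{(i)}-j^*|\le8\ell_1$ for every $i$. The count $\hat\nu_0$ lies between the smallest and the largest $\hat\nu^{(i)}$, so it obeys the same bound. Therefore $j^*\in\mathcal J_1$, and every scale in $\mathcal J_1$ is within $24\ell_1$ of every $\hat\nu^{(i)}$.

It follows that on $\Omega$ our estimator agrees with that of an ideal procedure, in which the group of round 1 is told $\mathcal J_1$ in advance. The event $\Omega^c$ contributes at most $4/n\le4\sigma_*^2$ to the risk. It is enough to bound the risk of the ideal procedure on the event $\{j^*\in\mathcal J_1\}$.

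In the ideal procedure, the data of the group of round $s$ are independent of $\mathcal J_s$. Each task has at least $cm/\ell_s^2$ sites if $s<r$, and at least $cmN/n$ sites if $s=r$. For large $n$ both numbers exceed $m^{3/4}\ge(\log_2n)^3$. By (3.1), conditionally on $\mathcal J_s$, the variables $\zeta_j$ of round $s$ satisfy $\|\zeta_j\|_{12}\le C$. The variable $\Xi_s$ of that round therefore satisfies $\|\Xi_s\|_{12}\le C$.

Let $S$ be the first $s<r$ at which some $\zeta_j$ with $j\in\mathcal J_s$ exceeds $\ell_s$, and let $S=r$ if there is none. Since $|\mathcal J_s|\le17\ell_s$, Markov's inequality gives

$$P(S=s)\le C\ell_s^{-11},\qquad s<r. \tag{3.9}$$

Suppose that $j^*\in\mathcal J_1$ and $S=s$. Applying (3.3) to rounds $1,\dots,s-1$ in turn shows that $j^*\in\mathcal J_s$ and that $f(0)$ lies in the ranges of $\Pi_0,\dots,\Pi_{s-1}$. These projections cannot increase the error. By (3.2), the final error is at most $2\sigma_*\Xi_r^3$ if $s=r$. If $s<r$, it is at most

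$$|\tilde f_s-f(0)|+\ell_s\hat\phi_s\le3\ell_s^2\sigma_*\Xi_s^3 .$$

The Cauchy–Schwarz inequality, (3.9) and (2.4) now give

$$E[\hat f_n-f(0)]^2\le C\sigma_*^2\Big(1+\sum_{1\le s<r}\ell_s^{4}\,\ell_s^{-11/2}\Big)\le C\sigma_*^2. \tag{3.10}$$

If $j^*=0$, then $\sigma_*^2=1/N$ and (2.8) follows. Otherwise, for $j=j^*-1$,

$$\sigma_j<\tau_j\le2M2^{-j\alpha}=2M(N\sigma_j^2)^{-\alpha}.$$

Hence $\sigma_*^2=2\sigma_j^2\le8M^{2/(2\alpha+1)}N^{-2\alpha/(2\alpha+1)}$. □

**Proof of Theorem 2.2:** Let $\psi(x)=\min\{1,\max\{0,x\}\}$. We use two elementary facts.

First, if $0<w\le1$ and $0<\delta\le w^\alpha$, then the ramps $\delta\psi(-t/w)$ and $\delta\psi(1-t/w)$ belong to $\mathcal F_D(\alpha,1)$. This class is closed under finite maxima.

Second, if $f_0,f_1\in\mathcal F_D(\alpha,1)$ and $d_r(f_0,f_1)\le1/2$, then the usual two-point argument gives

$$R(\hat f,\alpha,1)\ge[f_1(0)-f_0(0)]^2/16. \tag{3.11}$$

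Put $\epsilon=\eta/64$ and $D=\lceil1/\eta\rceil$, so that $\epsilon(D+1)\le1/8$. Let $c_0\in(0,1)$ be a small number depending only on $\eta$, and set

$$\Lambda=c_0\ell_r/b .$$

If $\Lambda<1$, then $N\ge c_0n$. For any $\alpha$, take the two ramps with $w=n^{-1/(2\alpha+1)}$ and $\delta=w^\alpha$. Their squared $L_2$ distance is $2/(3n)$, so even the laws of the whole sample are within $1/2$ in total variation. Thus (3.11) gives (2.9).

Assume from now on that $\Lambda\ge1$. Then $\ell_0\ge\dots\ge\ell_r\ge1/c_0$, and $\ell_{s+1}=\log_2\ell_s$ for $s<r$. Several inequalities below require these numbers to be large in terms of $\eta$. Taking $c_0$ small ensures all of them, uniformly in $s$ and $r$.

*Step 1: a tree of decreasing functions.* Put $\Gamma=\log_2(n/\Lambda)$. Since $\Lambda\le\ell_1$, we have $\Gamma\ge\ell_1/2$. For integers $j$ in $[\Gamma/3,\Gamma/(1+\eta)]$ define

$$\alpha_j=\frac12\left(\frac\Gamma j-1\right)\in[\eta/2,1],\qquad\delta_j=(2^j\Lambda/n)^{1/2}=2^{-j\alpha_j}.$$

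For $0\le s<r$, let $K_s$ be the largest power of two not exceeding $\epsilon\ell_{s+1}$, and let $K_r=1$. Note that $K_0\le2\epsilon\Gamma$.

A *window of depth 0* is a set of $K_0$ consecutive integers that starts at a multiple of $K_0$ and lies in $[\Gamma/3,\Gamma/(1+\eta)]$. Each window of depth $s-1$ is cut into $K_{s-1}/K_s$ runs of $K_s$ consecutive integers. These are its children, the windows of depth $s$. The windows of depth $r$ are single integers, which we call leaves.

For a window $V=\{a,\dots,a'\}$ put

$$j(V)=a-D(a'-a),\qquad w_V=2^{-j(V)},\qquad\delta_V=\delta_{a'} .$$

We have $j(V)\ge\Gamma/3-DK_0\ge0$, so $w_V\le1$. Also $D\alpha_a\ge1/2$. Therefore, if $j\in V$ and $\alpha\le\alpha_j$,

$$\delta_V=2^{-a\alpha_a+(a'-a)/2}\le w_V^{\alpha_a}\le w_V^\alpha. \tag{3.12}$$

Let $g_V$ be the maximum of the ramps $\delta_{V'}\psi(-t/w_{V'})$, where $V'$ runs over $V$ and its ancestors. Let $\mathcal U_V$ be the set of functions $g_V+u$ such that $|u|\le\delta_V$ and $u$ vanishes outside $[-w_V,w_V]$.

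If $V$ is a child of $V'$, then

$$g_V\in\mathcal U_{V'}. \tag{3.13}$$

Indeed, $0\le g_V-g_{V'}\le\delta_V\le\delta_{V'}$. Both functions vanish for $t\ge0$, and they agree for $t\le-w_{V'}$ because $g_{V'}\ge\delta_{V'}$ there.

For a window of depth $s$, the number

$$e_s=nw_V\delta_V^2=\Lambda2^{(D+1)(K_s-1)}$$

depends only on $s$, and $n\|u\|^2\le2e_s$ whenever $g_V+u\in\mathcal U_V$. The choice of $K_s$ gives

$$be_s\le\ell_{s+1}\ell_s^{1/8}\le\ell_s^{1/4}\quad(0\le s<r),\qquad be_r=c_0\ell_r. \tag{3.14}$$

In particular $e_s\le m^{1/4}$ for all $s$.

*Step 2: windows that receive little information.* Put $\lambda_s=\ell_{s+1}$ for $1\le s<r$, and $\lambda_r=1/\epsilon$. Call every window of depth 0 *good*. Given a good window $V'$ of depth $s-1$, take the numbers $B_j$ of Lemma 3.3 for $g_{V'}$ and $s$. Call a child $V$ of $V'$ good if

$$B_{j(V)}\le24nb\,\lambda_sK_s/K_{s-1}. \tag{3.15}$$

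No other windows are good.

Distinct children have distinct $j(V)$, so (3.15) fails for at most a fraction $1/\lambda_s$ of the children of $V'$. The fraction of leaves that are not good is therefore at most

$$\sum_{s=1}^r1/\lambda_s\le2/\ell_r+\epsilon\le2\epsilon. \tag{3.16}$$

*Step 3: removing the rounds.* We claim that, for every good window $V$ of depth $s$ and every $f\in\mathcal U_V$,

$$d_s(f,g_V)\le\ell_s^{-1/4}\quad\text{if }s<r,\qquad d_s(f,g_V)\le1/2\quad\text{if }s=r. \tag{3.17}$$

For $s=0$ the distance is zero. Let $s\ge1$, assume the claim at depth $s-1$, and let $V'$ be the parent of $V$. By (3.13),

$$\theta=d_{s-1}(g_V,g_{V'})+\sqrt\kappa\,\|g_V-g_{V'}\|\le\ell_{s-1}^{-1/4}+(2e_{s-1}/m)^{1/2}\le3\ell_{s-1}^{-1/4}\le\ell_s^{-4}.$$

The last inequality uses $\ell_{s-1}=2^{\ell_s}$.

Write $f=g_V+u$. Lemma 3.3 and (3.15) give

$$Q_{g_{V'},s}(u)\le24be_s\lambda_sK_s/K_{s-1}.$$

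Lemma 3.5 carries this bound from the parent to the child:

$$Q_{g_V,s}(u)\le24be_s\lambda_sK_s/K_{s-1}+16e_s/\ell_s .$$

Since $n\|u\|^2\le2e_s\le m$, Lemma 3.4 applies. Using $e_s/m\le1/\ell_s$ and $K_{s-1}\ge\epsilon\ell_s/2$, we get

$$d_s(f,g_V)^2\le\frac{C\,be_s\lambda_sK_s}{\epsilon\,\ell_s}. \tag{3.18}$$

If $s<r$, then by (3.14) the right side is at most $C\epsilon^{-1}\ell_s^{-3/4}(\log_2\ell_s)^2\le\ell_s^{-1/2}$. If $s=r$, it equals $Cc_0/\epsilon^2$, which is at most $1/4$ for small $c_0$. This proves (3.17).

*Step 4: the two hypotheses.* Let $\alpha\in[\eta/2,1]$, and put $x=\Gamma/(2\alpha+1)$ and $j=\lfloor x\rfloor$. Suppose that $V=\{j\}$ is a good leaf. Then $\alpha\le\alpha_j$, $w_V=2^{-j}$ and $\delta_V=\delta_j$. Define

$$f_0=g_V,\qquad f_1(t)=\max\{g_V(t),\ \delta_j\psi(1-t/w_V)\}.$$

By (3.12), both functions belong to $\mathcal F_D(\alpha,1)$. Moreover $f_1\in\mathcal U_V$, $f_0(0)=0$ and $f_1(0)=\delta_j$. Since $n/\Lambda=N/c_0$, (3.17) and (3.11) give

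$$R(\hat f,\alpha,1)\ge\frac{\delta_j^2}{16}\ge\frac1{32}\left(\frac n\Lambda\right)^{-\frac{2\alpha}{2\alpha+1}}\ge\frac{c_0}{32}N^{-\frac{2\alpha}{2\alpha+1}}.$$

It remains to measure the excluded orders. As $\alpha$ ranges over $[\eta/2,1]$, the number $x$ ranges over $[\Gamma/3,\Gamma/(1+\eta)]$. At most $2K_0\le4\epsilon\Gamma$ values of $\lfloor x\rfloor$ are not leaves, and by (3.16) at most $2\epsilon\Gamma$ are leaves that are not good. Since $|d\alpha/dx|\le9/(2\Gamma)$, the corresponding orders have measure at most $27\epsilon<\eta/2$. Adding the interval $(0,\eta/2)$ gives an exceptional set of measure at most $\eta$. □

**Proof of Corollary 2.1:** If $\ell_r/b$ is bounded, then so is $n/N$, and Theorem 2.1 gives (2.2).

Conversely, Theorem 2.2 with $\eta=1/4$ provides, for each $n$, an order $\alpha\ge1/2$ at which (2.9) holds. Comparing it with (2.2) shows that $(n/N)^{1/2}$ is bounded, and hence so is $\ell_r/b$.

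Finally, $\log^*\ell_r=\max\{0,\log^*m-r\}$. Thus $\ell_r$ is bounded exactly when $\log^*m-r$ is bounded above. □
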